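# When Two Layers of Pessimism Fit in One Ball: Offline Reinforcement Learning under Model Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning under model mismatch must guard against sampling error in the nominal model and against a shift from the nominal model to the deployed one. Treating the two in turn produces a ball of balls. Wang, Sun and Zou (NeurIPS 2024) use instead a single ball of larger radius. We ask when this replacement is exact, and what it costs when it is not. First, we classify the $f$-divergences for which a ball of balls is again a ball, with no smoothness assumption. They are the squared Hellinger distance and two one-parameter families of one-sided divergences that meet at total variation. Second, we determine the sample complexity of the best possible radius under $\chi^2$ and Cressie–Read mismatch. For $\chi^2$, with $S$ states, concentrability $C$, discount factor $\gamma$ and accuracy $\epsilon$, it is $\tilde\Theta(SC(1-\gamma)^{-6}\epsilon^{-3})$, even if the radius may depend on every observed transition. Two layers need only $\tilde{\mathcal O}(SC(1-\gamma)^{-4}\epsilon^{-2})$ samples. Our construction also gives a counterexample to the $\chi^2$ guarantee stated in that paper.

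## 1 Introduction

Offline reinforcement learning (RL) computes a policy from logged transitions. It is used when experiments are too expensive or too risky, and its output can fail for two reasons.

The first is limited data. Rarely observed actions can look better than they are, and the usual remedy is to evaluate them pessimistically [7]. The second is model mismatch. The environment may change after the data are collected, and the usual remedy is to optimize against a divergence ball around the nominal transition kernel [6].

Applying both remedies to the transition kernel gives two layers: a confidence set for the nominal kernel, and a mismatch ball around each of its members [2]. Wang, Sun and Zou [1] propose to merge them. They keep the divergence that describes the mismatch, center the ball at the empirical kernel, and enlarge its radius from $R$ to $R+\kappa$. They design $\kappa$ for total variation (TV), $\chi^2$ and KL.

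This proposal raises a question about the balls themselves. **For which divergences can one ball do the work of two, and how much data is lost for the others?** Our contributions are as follows.

**A complete classification of exact unification.** A ball of balls is always a ball if and only if the divergence is a multiple of
$$\sum_s(\sqrt{q_s}-\sqrt{p_s})^2,\qquad \sum_s\big(q_s^{1/k}-p_s^{1/k}\big)_+^k,\qquad\text{or}\qquad \sum_s\big(p_s^{1/k}-q_s^{1/k}\big)_+^k$$
for some $k\ge1$. The radii simply add only for TV, which is the case $k=1$. For $\chi^2$ and KL, no single finite radius covers the two layers at all centers.

**The sample complexity of the best radius.** For every divergence of superlinear growth, we prove a lower bound against all radii computed from the observed transitions. An explicit radius matches it, up to logarithms, for $\chi^2$ and every Cressie–Read divergence of order above one. In each of these models, one ball needs polynomially more data than two layers. For $\chi^2$, the best worst-case error of one ball with $N$ samples is of order $N^{-1/3}$, whereas two layers achieve $N^{-1/2}$.

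## 2 Preliminaries

### 2.1 $f$-Divergence Balls

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Nonnegativity is no restriction, since adding a multiple of $x-1$ does not change the divergence. Put $f(0)=\lim_{x\to0}f(x)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$. Define
$$D(q,p)=\sum_s\varphi(q_s,p_s),\qquad \varphi(x,z)=zf(x/z),$$
with $\varphi(x,0)=xf'(\infty)$ for $x>0$ and $\varphi(0,0)=0$. We always assume that $D(q,p)>0$ for $q\ne p$.

We call $D$ *bounded* if $f(0)+f'(\infty)<\infty$, and *superlinear* if $f'(\infty)=\infty$. The ball of radius $R$ is
$$B(p,R)=\{q\in\Delta(\mathcal S):D(q,p)\le R\},$$
so $B(p,\infty)$ is the whole simplex $\Delta(\mathcal S)$.

We use the following standard facts. The function $\varphi$ is convex and homogeneous, hence subadditive, and it is continuous when $D$ is bounded. The function $f$ is nonincreasing on $[0,1]$, and $f(x)/x$ is nondecreasing on $[1,\infty)$. The divergence is lower semicontinuous and satisfies the data-processing inequality. Its *transpose* $(q,p)\mapsto D(p,q)$ is generated by $xf(1/x)$.

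### 2.2 Distributionally Robust MDP

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, discount factor $\gamma$, initial distribution $\rho$ and nominal kernel $\mathsf P$. Write $H=1/(1-\gamma)$.

For a mismatch radius $R>0$, the uncertainty set is $\mathcal P=\bigotimes_{s,a}B(\mathsf P_s^a,R)$. The robust value of a policy is $V^\pi_{\mathcal P}=\min_{\mathsf Q\in\mathcal P}V^\pi_{\mathsf Q}$. We write
$$\sigma_{\mathcal U}(V)=\min_{q\in\mathcal U}q^\top V,\qquad \sigma_{p,R}=\sigma_{B(p,R)}.$$
Robust Bellman operators are monotone $\gamma$-contractions, and a deterministic optimal robust policy $\pi^*$ exists [6]. We denote by $d^\pi_{\mathsf Q}$ the normalized discounted occupancy measure of $\pi$ under $\mathsf Q$, started from $\rho$.

## 3 Problem Formulation

The dataset consists of $N$ independent triples $(s_i,a_i,s_i')$ with $(s_i,a_i)\sim\mu$ and $s_i'\sim\mathsf P_{s_i}^{a_i}$. Let $N(s,a)$ be the number of samples at $(s,a)$, and let $\hat{\mathsf P}_s^a$ be their empirical next-state distribution. We use the same coverage condition as [1].

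**Assumption 1** (Robust single-policy clipped concentrability [3]). *For all $(s,a)$ and all $\mathsf Q\in\mathcal P$,*
$$\min\{d^{\pi^*}_{\mathsf Q}(s,a),1/S\}\le C\mu(s,a).$$

The two-layer construction around a center $\hat p$ is the *nested set*
$$\mathcal N(\hat p;R,\kappa)=\bigcup_{p\in B(\hat p,\kappa)}B(p,R).$$
The one-ball construction of [1] is
$$\tilde{\mathcal P}_s^a=B(\hat{\mathsf P}_s^a,R+\kappa_s^a).\tag{1}$$

**Definition 1.** *A radius rule chooses $\kappa_s^a\in[0,\infty]$ in (1), with $\kappa_s^a=\infty$ when $N(s,a)=0$. It may depend on all observed triples, on internal randomness, and on $S,A,\gamma,f,R,C$, the accuracy $\epsilon$ and the failure probability $\delta$. It does not depend on $r$ or $\rho$.*

Every design in [1] is a radius rule, including the KL design that uses the smallest positive empirical transition probability.

We study two problems. *Determine the divergences whose nested sets are balls. Determine how large $N$ must be for the best radius rule to return an $\epsilon$-optimal robust policy on every instance satisfying Assumption 1.*

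## 4 Framework Design and Main Results

All methods that we compare use the same planner, robust value iteration. They differ only in the sets supplied to it.

---

**Algorithm 1** Robust Value Iteration

**Input:** compact sets $\tilde{\mathcal P}_s^a\subseteq\Delta(\mathcal S)$

1. Iterate $V(s)\leftarrow\max_a\{r(s,a)+\gamma\sigma_{\tilde{\mathcal P}_s^a}(V)\}$ to its fixed point $\tilde V$.
2. Choose $\tilde\pi(s)\in\arg\max_a\{r(s,a)+\gamma\sigma_{\tilde{\mathcal P}_s^a}(\tilde V)\}$.

**Output:** $\tilde\pi$

---

We write $\mathrm{Gap}=V_{\mathcal P}^{\pi^*}(\rho)-V_{\mathcal P}^{\tilde\pi}(\rho)$.

### 4.1 Divergences That Unify Exactly

For real $k\ge1$, define
$$D_{\mathsf H}(q,p)=\sum_s(\sqrt{q_s}-\sqrt{p_s})^2,\qquad D_k^+(q,p)=\sum_s\big(q_s^{1/k}-p_s^{1/k}\big)_+^k,\qquad D_k^-(q,p)=D_k^+(p,q).$$
Their generators are the convex functions $(\sqrt x-1)^2$, $(x^{1/k}-1)_+^k$ and $(1-x^{1/k})_+^k$. Both $D_1^+$ and $D_1^-$ equal TV.

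**Theorem 1.** *The following are equivalent for an $f$-divergence $D$.*

*(a) On every finite state space, every nested set $\mathcal N(\hat p;R,\kappa)$ with $R,\kappa>0$ is a ball centered at $\hat p$. Its radius may depend on $\hat p$.*

*(b) There is an operation $\oplus$ such that $\mathcal N(\hat p;R,\kappa)=B(\hat p,R\oplus\kappa)$ for all $R,\kappa>0$ and all $\hat p$ on two states.*

*(c) $D$ is a positive multiple of $D_{\mathsf H}$, or of $D_k^+$ or $D_k^-$ for some $k\ge1$.*

*For $D_k^\pm$, the combined radius on every state space is $(R^{1/k}+\kappa^{1/k})^k$. For $D_{\mathsf H}$, radii $2-2\cos\theta_1$ and $2-2\cos\theta_2$ with $\theta_1,\theta_2\in(0,\pi/2]$ combine to $2-2\cos\min\{\theta_1+\theta_2,\pi/2\}$.*

**Remark 1.** Being a power of a metric is neither necessary nor sufficient. The divergences $D_k^\pm$ are asymmetric for $k>1$. On the other hand, the Jensen–Shannon divergence is excluded, and so is the symmetric Matusita divergence $D_k^++D_k^-$ unless $k\in\{1,2\}$. The one-sided families exist because mass can be adjusted for free on the coordinates that they do not charge.

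When the identity fails, one may still hope to cover the nested set by a slightly larger ball. Let $\Phi(R,\kappa)$ be the supremum of $D(q,\hat p)$ over all finite state spaces, all centers $\hat p$ and all $q\in\mathcal N(\hat p;R,\kappa)$.

**Proposition 1.** *If $D$ is bounded, then $\limsup_{\kappa\to0}\Phi(R,\kappa)\le R$. Otherwise $\Phi(R,\kappa)=\infty$ for all $R,\kappa>0$, and the supremum is already infinite on two states.*

The $\chi^2$ and KL divergences fall in the second case. This alone does not rule out a good radius, since [1] aims at inequalities between values and does not require inclusion of sets. We next measure the loss in value.

### 4.2 The Best Radius for Superlinear Divergences

For a superlinear divergence, define
$$G(y)=\min\{x\ge1:f(x)\ge yx\},\qquad \eta=(1-\gamma)^2\epsilon.$$
Roughly, $G(R/\eta)$ is the largest factor by which a ball of radius $R$ can amplify a rare transition whose amplified probability is $\eta$.

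**Theorem 2.** *Let $D$ be superlinear. Suppose that $S\ge3$, $A=2$, $C\ge2$, $\gamma\ge1/2$, $\epsilon\le H/100$ and $f(1-24\eta)\le R/2$. If*
$$N\le\frac{SC}{20000\,\eta^2}\,G\Big(\frac{R}{48\eta}\Big),$$
*then for every radius rule there is an instance satisfying Assumption 1 on which $\mathrm{Gap}>\epsilon$ with probability at least $1/7$.*

The obstruction arises when all observed transitions from a pair lead to the same state. Every finite ball is then a single point, so the rule must either trust the pair completely or discard it. Trust fails if an unseen exit exists and the policy uses the pair repeatedly. Discarding fails if the optimal policy needs the pair just once to reach a large reward.

For the upper bounds we impose a growth condition.

**Assumption 2.** *$D$ is superlinear, $f(0)<\infty$, and for some $K\ge1$ the right derivative of $f$ satisfies $xf'(x)\le K(f(x)+x)$ for all $x>0$.*

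This holds for KL, for $\chi^2$, and for the Cressie–Read generators
$$f(x)=\frac{x^\alpha-\alpha x+\alpha-1}{\alpha(\alpha-1)},\qquad\alpha>1.$$
Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and set
$$c_0=2^K(1+R)+f(0),\qquad c_1=2\sqrt{1+R}+\frac{2f(0)}R,\qquad \zeta=\frac{\eta}{12+4c_1},$$
$$M=G(R/\zeta),\qquad L=\log\frac{5S^2A}{\zeta\delta},\qquad\Lambda=8L\log(eN).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Put $n_0=\Lambda M/\zeta$, and use the radius rule*
$$\kappa_s^a=\begin{cases}\infty,&N(s,a)<n_0,\\ c_0n_0/N(s,a),&N(s,a)\ge n_0.\end{cases}$$
*There is a constant $c$, depending only on $f$ and $R$, such that $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$ whenever*
$$N\ge c\,\frac{SC\Lambda}{\eta^2}\,G(R/\zeta).$$

**Remark 2.** The two bounds differ only in logarithms and constants, one of which lies inside $G$. Since $G(y)\to\infty$, no radius rule has sample complexity $\mathcal O(\epsilon^{-2})$ for any superlinear divergence. The rule in Theorem 3 does not need to know $C$ or $\mu$.

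### 4.3 Separation for $\chi^2$ and Cressie–Read Divergences

To show that the loss is caused by the single ball, we keep the two layers and use the Hellinger distance for the statistical one:
$$\tilde{\mathcal P}_s^a=\bigcup\big\{B(p,R):D_{\mathsf H}(p,\hat{\mathsf P}_s^a)\le\Lambda/N(s,a)\big\}.\tag{2}$$
Unvisited pairs receive the whole simplex. Each robust backup is a convex program in $(p,q)$. Define
$$\Xi=\max_{0\le w\le M}\frac{w^2}{1+f(w)}\ge1.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and use the sets (2). There is a constant $c$, depending only on $f$ and $R$, such that $\mathrm{Gap}\le\epsilon$ with probability at least $1-\delta$ whenever $N\ge c\,SC\Lambda\Xi/\eta^2$.*

For Cressie–Read order $\alpha$, we have $G(y)\asymp y^{1/(\alpha-1)}$ for large $y$ and $\Xi\asymp M^{(2-\alpha)_+}$. The $\chi^2$ divergence is the case $\alpha=2$, up to scale. Substituting in Theorems 2–4 gives the following.

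**Corollary 1.** *Fix $R>0$ and a Cressie–Read order $\alpha>1$, and put $\alpha_*=\alpha/(\alpha-1)$. In the parameter range of Theorem 2, with $\delta<1/7$, the best radius rule has sample complexity*
$$\tilde\Theta\big(SC\,\eta^{-(\alpha_*+1)}\big),$$
*whereas the sets (2) need $\tilde{\mathcal O}(SC\,\eta^{-\max\{2,\alpha_*\}})$ samples. For $\chi^2$, these are respectively*
$$\tilde\Theta\Big(\frac{SC}{(1-\gamma)^6\epsilon^3}\Big)\qquad\text{and}\qquad\tilde{\mathcal O}\Big(\frac{SC}{(1-\gamma)^4\epsilon^2}\Big).$$

**Remark 3.** Theorem 3 of [1] states an $\tilde{\mathcal O}(N^{-1/2})$ gap for its $\chi^2$ radius after a burn-in of order $S/(C\mu_{\min}^2)$, where $\mu_{\min}$ is the smallest positive entry of $\mu$. That statement does not hold. Appendix B.2 gives three-state instances that satisfy the burn-in condition and have gap at least $N^{-1/3}/6$ with probability at least $3/4-o(1)$.

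The failing step is Lemma 7 of [1]. With $n$ samples, it bounds the error of a standard deviation by $\tilde{\mathcal O}(1/n)$ when the empirical variance is zero. For the indicator of an unseen state of probability $1/n$, the error is of order $n^{-1/2}$. Our Theorem 4 recovers the announced rate with a different set and no dependence on $\mu_{\min}$.

## 5 Related Works

### 5.1 Comparison with prior art

**One ball and two layers.** Blanchet et al. [2] introduced two-layer pessimism for robust offline RL, and Shi and Chi [3] combine a KL ball with a reward penalty. The single ball is due to [1] and builds on the mismatch-free method of [5]. These works analyze particular designs. We know of no earlier lower bound under mismatch that covers all radius rules, and no earlier classification of the divergences whose nested sets are balls.

**Sample complexity.** Table 1 summarizes our bounds. With a generative model and a fixed $\chi^2$ radius, the minimax complexity is $\tilde\Theta(SA\eta^{-2})$ [4]. Two layers retain this dependence on $\eta$ under partial coverage, and one ball cannot. The exponent $\max\{2,\alpha_*\}$ is the one found by Duchi and Namkoong [9] for static robust estimation.

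| Mismatch | Best radius rule | Two layers (2) |
|---|---|---|
| $\chi^2$ | $\tilde\Theta(SC\eta^{-3})$ | $\tilde{\mathcal O}(SC\eta^{-2})$ |
| Cressie–Read, $1<\alpha<2$ | $\tilde\Theta(SC\eta^{-\alpha_*-1})$ | $\tilde{\mathcal O}(SC\eta^{-\alpha_*})$ |
| Cressie–Read, $\alpha>2$ | $\tilde\Theta(SC\eta^{-\alpha_*-1})$ | $\tilde{\mathcal O}(SC\eta^{-2})$ |

Table 1: Sample complexity under Assumption 1 for fixed $R>0$, with $\eta=(1-\gamma)^2\epsilon$.

The KL guarantees in [1, 3] depend on the smallest positive transition probability; see [11] for recent matching bounds for KL sets. Our bounds are uniform over that probability, so they do not conflict with these results.

### 5.2 Other related works

**Metric properties of divergences.** TV is, up to scale, the only $f$-divergence that is itself a metric [14], while many divergences have a power that is a metric [15]. A triangle inequality gives one inclusion between a nested set and a ball. Theorem 1 concerns equality and allows any law for combining radii. One step of its proof adapts Bohnenblust's argument characterizing $\ell_p$ sums [16].

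**Distributionally robust optimization.** Bennouna et al. [12] nest a KL ball and a Lévy–Prokhorov ball. Liu et al. [13] compute the $f$-divergence radius needed for a given statistical guarantee and find it infinite for $\chi^2$, which is close in spirit to Proposition 1. Li [10] relates the cost of sample average approximation to the growth of $f$. Our upper bounds use the leave-one-out method of Agarwal et al. [8].

## 6 Conclusion and Discussions

We determined when the two layers of pessimism form a single $f$-divergence ball. This happens for Hellinger and for two one-sided families that contain TV, and in no other case. For $\chi^2$ and Cressie–Read mismatch, we found the best radius and showed that it needs polynomially more data than two layers.

**Limitations.** We do not optimize the dependence on $R$. For KL, the function $G$ is exponential, so Theorems 2 and 3 agree only up to a constant in the exponent, and we prove no separation from two layers. Theorem 2 does not cover radii that depend on rewards or value estimates, or balls with a modified center.

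# A Proofs of Section 4.1

Identify a distribution on two states with a number in $[0,1]$, and write
$$\beta(x,z)=\varphi(x,z)+\varphi(1-x,1-z).$$
This function is convex and vanishes only on the diagonal. Hence, on $\{x\ge z\}$ and wherever it is finite, it is strictly increasing in $x$ and strictly decreasing in $z$.

## A.1 Proof of Proposition 1

Suppose $D$ is bounded. By homogeneity and uniform continuity on $\{x+y+z=1\}$, for each $t>0$ there is $C_t$ with
$$|\varphi(x,y)-\varphi(x,z)|\le t(x+y+z)+C_t|y-z|\qquad(x,y,z\ge0).$$
Thus $D(q,\hat p)\le D(q,p)+3t+C_t\|p-\hat p\|_1$. Data processing gives $D(p,\hat p)\ge\beta(p(E),\hat p(E))$ for $E=\{p>\hat p\}$. By compactness of $[0,1]^2$, the condition $D(p,\hat p)\le\kappa$ forces $\|p-\hat p\|_1\to0$ uniformly as $\kappa\to0$. This proves the first claim.

Now suppose $f'(\infty)=\infty$, and fix $J>1$. Choose $y>0$ so small that $Jy<1$, $\beta(Jy,y)\le R$ and $f(1-y)\le\kappa/2$. As $z$ decreases from $y$ to $0$, the quantity $\varphi(y,z)$ moves continuously from $0$ to $\infty$. Choose $z$ with $\varphi(y,z)=\kappa/2$. Then $\beta(y,z)\le\kappa/2+f(1-y)\le\kappa$, so $Jy\in\mathcal N(z;R,\kappa)$. However,
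$$\beta(Jy,z)\ge\varphi(Jy,z)\ge J\varphi(y,z)=J\kappa/2,$$
and $J$ is arbitrary. If $f(0)=\infty$, apply this argument to the transpose with $R$ and $\kappa$ exchanged. $\square$

## A.2 Proof of Theorem 1

**Step 1: (c) implies (a) and (b).** Minkowski's inequality gives the triangle inequality for $(D_k^+)^{1/k}$. Hence the nested set lies in the stated ball.

Conversely, let $q$ lie in that ball, and put $t=\kappa^{1/k}/(R^{1/k}+\kappa^{1/k})$. On $E=\{q>\hat p\}$, define $p$ by
$$p^{1/k}=(1-t)\hat p^{1/k}+tq^{1/k}.$$
Then $q(E^c)\le1-p(E)\le\hat p(E^c)$. We can therefore complete $p$ to a distribution with $q\le p\le\hat p$ on $E^c$. It satisfies
$$D_k^+(p,\hat p)=t^kD_k^+(q,\hat p)\le\kappa,\qquad D_k^+(q,p)=(1-t)^kD_k^+(q,\hat p)\le R.$$

The identity $\mathcal N(\hat p;R,\kappa)=B(\hat p,R\oplus\kappa)$, required at all centers, says
$$\big[\exists p:\ D(q,p)\le R,\ D(p,\hat p)\le\kappa\big]\iff D(q,\hat p)\le R\oplus\kappa.$$
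This property passes to the transpose, with the arguments of $\oplus$ exchanged. That settles $D_k^-$.

Finally, $D_{\mathsf H}(q,p)=2-2\cos\theta$, where $\theta$ is the spherical distance between $\sqrt q$ and $\sqrt p$. The spherical triangle inequality gives one inclusion. The other holds because shortest arcs stay in the nonnegative orthant.

**Step 2: Either (a) or (b) implies that $D$ is bounded and that (b) holds.** Fix $R,\kappa$ and omit them from the notation. For any two binary centers $\hat p,\hat p'$, one radius represents both nested sets. Under (b) this is immediate. Under (a), use the radius at the center $\hat p\otimes\hat p'$. Indeed,
$$D(q\otimes\hat p',\hat p\otimes\hat p')=D(q,\hat p),$$
and $q\in\mathcal N(\hat p)$ if and only if $q\otimes\hat p'\in\mathcal N(\hat p\otimes\hat p')$. One direction follows by taking products and the other by taking marginals. The same holds for the second factor.

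Let $T>0$ be the supremum of $D(q,\hat p')$ over binary $\hat p'$ and $q\in\mathcal N(\hat p')$. The common radii show that, for every binary $\hat p$,
$$\{q:D(q,\hat p)<T\}\subseteq\mathcal N(\hat p)\subseteq B(\hat p,T).\tag{3}$$

If $D$ were unbounded, Proposition 1 would give $T=\infty$. Then $\mathcal N(0.5;R,\kappa)$ would contain $0.8$ for all $R,\kappa$. Monotonicity of $\beta$ rules this out for $\kappa=\beta(0.6,0.5)$ and $R=\beta(0.7,0.6)$.

So $D$ is bounded and $T$ is finite. By convexity, the left side of (3) is dense in the right side. The middle set is a ball, hence closed. Thus (b) holds with $R\oplus\kappa=T$.

It remains to derive (c) from (b) for bounded $D$.

**Step 3: A functional equation on two states.** Let $0\le z<y<x<1$, $R=\beta(x,y)$ and $\kappa=\beta(y,z)$. By monotonicity, the largest point of $\mathcal N(z;R,\kappa)$ is $x$. Therefore
$$\beta(x,z)=\beta(x,y)\oplus\beta(y,z).\tag{4}$$
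Changing $R$ changes this largest point. Hence $R'\oplus\kappa=R\oplus\kappa$ implies $R'=R$.

Define $\tau_z(x)\in(0,x]$ by $\beta(\tau_z(x),0)=\beta(x,z)$. Apply (4) to $0<\tau_z(y)<\tau_z(x)$ and cancel $\kappa$. This gives
$$\beta(\tau_z(x),\tau_z(y))=\beta(x,y).\tag{5}$$

**Step 4: Determine $f$ on each side of $1$.** Put $f_+(x)=f(x)-f'(1-)(x-1)\ge0$, which also generates $D$, and let $c_+=f_+'(\infty)$. We show that
$$f_+(x)=c_+(x^{1/k}-1)^k\quad(x\ge1)\qquad\text{for some }k\ge1.\tag{6}$$
If $c_+=0$, then $f_+$ vanishes on $[1,\infty)$ and (6) holds.

Otherwise, put $e(x,z)=zf_+(x/z)/c_+$, with $e(x,0)=x$. Since $f_+(1-t)=o(t)$ as $t\downarrow0$,
$$\beta(tx,tz)/t\longrightarrow c_+e(x,z)\tag{7}$$
uniformly on bounded subsets of $\{x\ge z\ge0\}$. Consequently $\tau_{tz}(tx)/t\to e(x,z)$, and (5) yields
$$e\big(e(x,z),e(y,z)\big)=e(x,y)\qquad(x>y>z\ge0).\tag{8}$$

We claim that $e(y,z)>0$ for $y>z$. If not, (8) gives $e(x,z)=e(x,y)$ for all $x>y$. Convexity and $e(x,x)=0$ give $e(x,y)\le\frac{x-y}{x-z}e(x,z)$. So $e(x,y)=0$ for all $x>y$, contradicting $c_+>0$.

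Thus $e(\cdot,z)$ is an increasing bijection from $[z,\infty)$ onto $[0,\infty)$. For $a,b>0$, define $a*b>b$ by $e(a*b,b)=a$. This operation is homogeneous. It is also associative: taking $y=b*z$ and $x=a*y$ in (8) gives $e(x,z)=a*b$, that is, $x=(a*b)*z$.

Following [16], let $g(n)=1*\cdots*1$ with $n$ factors. Then
$$g(m+n)=g(m)*g(n),\qquad g(mn)=g(m)g(n),\qquad g(n+1)>g(n).$$
Comparing $n^j$ with neighboring powers of two and letting $j\to\infty$ shows that $g(n)=n^k$, where $k=\log_2g(2)>0$. Hence $e((m+n)^k,n^k)=m^k$. This is the formula in (6) on a dense set, and continuity extends it to all $x\ge1$. The right derivative of $f$ at $1$ is finite, so $k\ge1$.

Applying (6) to the transpose gives $c_-\ge0$ and $l\ge1$ with
$$f(x)-f'(1+)(x-1)=c_-(1-x^{1/l})^l\qquad(x\le1).$$
If $f'(1-)<f'(1+)$, then $k=l=1$. In that case $f$ is affine on both sides of $1$, and $D$ is a multiple of TV. Otherwise $f'(1)=0$, and
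$$D=c_+D_k^++c_-D_l^-.$$
If either coefficient vanishes, we are done. In the remaining case, $c_+,c_->0$ and $k,l>1$.

**Step 5: The remaining case is Hellinger.** For small $t$, put $R_t=\beta(t,0)$, and let $x_t>t$ solve $\beta(x_t,t)=R_t$. By (6), (7) and monotonicity, $x_t/t\to2^k$. Equation (4) then gives
$$\lim_{R\to0}\frac{R\oplus R}{R}=2^k.$$
The transpose has the same $R\oplus R$, so $k=l$.

Write $a=1/k$. For $0<z<x<1$, we now have
$$\beta(x,z)=c_+X^k+c_-Y^k,\qquad X=x^a-z^a,\quad Y=(1-z)^a-(1-x)^a.$$
Define
$$v(y)=\big(c_+y^{1-k}+c_-(1-y)^{1-k}\big)^a,\qquad\theta(y)=\int_0^yv(t)\,dt.$$
As $x\downarrow y$, we have $\beta(x,y)^a/(x-y)\to av(y)$. The map $\tau_z$ is differentiable by the implicit function theorem, so (5) gives $v(\tau_z(y))\tau_z'(y)=v(y)$. Since $\tau_z(y)\to0$ as $y\downarrow z$, integration gives
$$\theta(\tau_z(x))=\theta(x)-\theta(z).$$

Thus $\beta(x,z)$ is a differentiable function of $\theta(x)-\theta(z)$. It follows that $\partial_x\beta/v(x)=-\partial_z\beta/v(z)$, or explicitly
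$$\frac{c_+X^{k-1}x^{a-1}+c_-Y^{k-1}(1-x)^{a-1}}{v(x)}=\frac{c_+X^{k-1}z^{a-1}+c_-Y^{k-1}(1-z)^{a-1}}{v(z)}.$$
As $z\to0$, the right side tends to $(c_+x)^{1-a}$. With $t=x/(1-x)$ and $b=c_-/c_+$, the limiting identity becomes
$$1+b\big((1+t)^a-1\big)^{k-1}=\big(1+bt^{k-1}\big)^a\qquad(t>0).$$
Letting $t\to\infty$ gives $b=b^a$, so $b=1$. Comparing the coefficients of $t^{k-1}$ as $t\to0$ gives $a^{k-1}=a$, so $k=2$. Hence $D=c_+D_{\mathsf H}$. $\square$

# B Proofs of Section 4.2

## B.1 Proof of Theorem 2

**Step 1: A common transition structure.** Let $m=\lfloor(S-1)/2\rfloor\ge S/4$. Form $m$ blocks $\{s_j^0,s_j^1\}$. The remaining states are absorbing and have reward zero; call one of them $z$.

There are two actions. Under the reference kernel $\mathsf P^0$, *stay* keeps the state, and *switch* moves to the other state of the block. At every state, set
$$\mu(s,\text{switch})=u=\frac{48\eta}{mC},\qquad\mu(s,\text{stay})=\frac1S-u.$$
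Since $\eta\le1/200$, we have $u\le1/(2S)$. Every stay pair therefore satisfies Assumption 1, whatever its occupancy.

By superlinearity, a ball of finite radius around a point mass contains only that point mass. Call a block *open* if the rule gives finite radii to both of its switch pairs. Under $\mathsf P^0$, the probability of this event does not depend on $r$ or $\rho$.

**Step 2: Suppose every block is open with probability at most $1/2$.** For $b\in\{0,1\}$, let $Z_b$ count the indices $j$ for which $(s_j^b,\text{switch})$ has infinite radius. Then $\mathbb EZ_b\ge m/4$ for some $b$. Since $Z_b\le m$, it follows that $\mathbb P(Z_b\ge m/8)\ge1/7$.

Use the kernel $\mathsf P^0$. For all $j$, set
$$r(s_j^b,\text{stay})=\frac14,\qquad r(s_j^{1-b},\text{stay})=1,\qquad\rho(s_j^b)=\frac{48\epsilon}{mH}.$$
All other rewards are zero, and the remaining initial mass is placed at $z$.

Here $\mathcal P=\{\mathsf P^0\}$. An optimal policy switches at each $s_j^b$ and stays elsewhere, earning $\gamma H\ge H/2$ from $s_j^b$. Each switch pair that it uses has occupancy $\rho(s_j^b)/H=Cu$. Hence Assumption 1 holds.

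Every set supplied at $z$ contains the point mass at $z$, so $\tilde V(z)=0$. A switch pair with infinite radius therefore has estimated action value zero. If $(s_j^b,\text{switch})$ is such a pair, the algorithm stays at $s_j^b$ and earns $H/4$. On the event $Z_b\ge m/8$,
$$\mathrm{Gap}\ge\frac m8\cdot\frac{48\epsilon}{mH}\cdot\frac H4>\epsilon.$$

**Step 3: Suppose some block $j$ is open with probability above $1/2$.** Put
$$h=24\eta\le\frac1H,\qquad\xi=\frac{h}{G(R/(2h))}.$$
Modify $\mathsf P^0$ so that $(s_j^0,\text{switch})$ leads to $z$ with probability $\xi$ and to $s_j^1$ otherwise. The mismatch ball allows exit probability $h$, because
$$\beta(h,\xi)\le\xi f(h/\xi)+f(1-h)\le R/2+R/2.$$

Start at $s_j^0$. Give reward $1$ to both switch pairs of the block, reward $1-2\epsilon/H$ to $(s_j^0,\text{stay})$, and reward zero elsewhere.

Under exit probability $h$, the value $W$ of always switching solves $W=1+\gamma(1-h)(1+\gamma W)$. Hence
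$$H-W=\frac{\gamma hH}{1-\gamma^2(1-h)}\ge\frac{hH/2}{2/H+h}\ge\frac{hH^2}6=4\epsilon.$$
Staying at $s_j^0$ earns $H-2\epsilon$, and switching once and then staying earns $1$. So the optimal robust policy stays, and Assumption 1 holds.

Couple the two datasets and the rule's randomness so that they agree unless an exit is sampled. That happens with probability at most
$$Nu\xi=\frac{1152N\eta^2}{mC\,G(R/(48\eta))}\le\frac14.$$
With probability at least $1/4$, the block is therefore open and no exit is observed. Both switch sets are then single point masses, and $\tilde V=H$ on the block. Switching is the unique greedy action at both states, so $\mathrm{Gap}\ge2\epsilon$. $\square$

## B.2 The counterexample in Remark 3

Take the $\chi^2$ divergence with $R=1$. For large $N$, use the instance of Step 3 with $S=3$, $\gamma=1/2$ and the parameters
$$u=N^{-1/3},\qquad\xi=N^{-2/3}/4,\qquad h=\sqrt\xi,\qquad\epsilon=h/6.$$
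Then $h=24\eta$ and $\beta(h,\xi)=(1-\sqrt\xi)^2/(1-\xi)\le1$, so the value calculation is unchanged. The concentrability coefficient lies in $[1,2]$, and $\mu_{\min}=N^{-1/3}$. The burn-in required in [1] is thus $\tilde{\mathcal O}(N^{2/3})$, which is below $N$.

With probability at least $3/4-o(1)$, all pairs are visited and no exit is observed. The estimated rewards in [1] are then exact, and all its radii are finite. Its output has gap at least $2\epsilon=N^{-1/3}/6$.

## B.3 Proof of Theorem 3

From now on, $x$ denotes a state-action pair. Write
$$\sigma_x=\sigma_{\mathsf P_x,R},\qquad\tilde\sigma_x=\sigma_{\tilde{\mathcal P}_x},\qquad\bar N(x)=\max\{N(x),L\}.$$
We work on the event of Lemma 4.

Suppose $N(x)\ge n_0$. Put $\lambda=n_0/N(x)$ and $\kappa=c_0\lambda$, so that $M\Lambda/(N(x)\lambda)=\zeta$. Let $V_x$ be the vector from Lemma 4. That lemma and Lemma 2(i) give
$$\sigma_{\hat{\mathsf P}_x,R+\kappa}(V_x)\le\sigma_{\mathsf P_x,R}(V_x)+(1+c_1)H\zeta,$$
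$$\sigma_{\mathsf P_x,R+\kappa}(V_x)\le\sigma_{\hat{\mathsf P}_x,R}(V_x)+(1+c_1)H\zeta.$$
Applying Lemma 1 to both sides of the second inequality gives
$$\sigma_x(V_x)\le\tilde\sigma_x(V_x)+(1+c_1)H\zeta+2H\kappa/R.$$

Support functions are $1$-Lipschitz in the sup norm, so replacing $V_x$ by $\tilde V$ costs at most $2H\zeta$. With $b_0=(3+c_1)H\zeta$, we obtain
$$-b_0-\frac{2c_0Hn_0}{R\,\bar N(x)}\le\tilde\sigma_x(\tilde V)-\sigma_x(\tilde V)\le b_0.$$
If $N(x)<n_0$, the set $\tilde{\mathcal P}_x$ is the simplex and the difference lies in $[-H,0]$. The same inequalities hold, since $n_0\ge\bar N(x)$ and $c_0\ge R$.

Lemma 5 now gives
$$\mathrm{Gap}\le2(3+c_1)H^2\zeta+\frac{32c_0H^2SCn_0}{RN}.$$
The first term equals $\epsilon/2$. The second is at most $\epsilon/2$ once $N\ge64c_0SC\Lambda M/(R\zeta\eta)$. $\square$

# C Proofs of Section 4.3

*Proof of Theorem 4.* Work on the event of Lemma 4, and first suppose $N(x)\ge L$. That lemma supplies a center $p''$ allowed in (2) with $\sigma_{p'',R}(V_x)\le\sigma_x(V_x)$. Hence $\tilde\sigma_x(V_x)\le\sigma_x(V_x)$.

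For the reverse direction, put $E_x=H\big(\zeta+c_1\sqrt{\Xi\Lambda/\bar N(x)}\big)$. Lemmas 4 and 2(ii) give
$$\sigma_x(V_x)\le\sigma_{\hat{\mathsf P}_x,R}(V_x)+E_x.$$
For every center $p$ allowed in (2), Lemma 2(ii) also gives $\sigma_{\hat{\mathsf P}_x,R}(V_x)\le\sigma_{p,R}(V_x)+E_x$. Minimizing over $p$ and passing to $\tilde V$, we get
$$-2H\zeta-2E_x\le\tilde\sigma_x(\tilde V)-\sigma_x(\tilde V)\le2H\zeta.$$
If $N(x)<L$, then (2) is the simplex because $D_{\mathsf H}\le2$. In that case $E_x\ge H$, so the same inequalities hold.

Lemma 5 and the Cauchy–Schwarz inequality yield
$$\mathrm{Gap}\le6H^2\zeta+8c_1H^2\sqrt{SC\Lambda\Xi/N}.$$
The first term is at most $\epsilon/2$. So is the second once $N\ge256c_1^2SC\Lambda\Xi/\eta^2$. $\square$

# D Auxiliary Lemmas

Throughout this appendix, $V\in[0,H]^S$.

**Lemma 1.** *For $R'\ge R$ and $\kappa\ge0$, we have $\sigma_{p,R'}(V)\le\sigma_{p,R'+\kappa}(V)+H\kappa/R$.*

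*Proof.* If $q\in B(p,R'+\kappa)$, then convexity puts $(R'q+\kappa p)/(R'+\kappa)$ in $B(p,R')$. Its expectation of $V$ exceeds $q^\top V$ by at most $H\kappa/R$. $\square$

**Lemma 2** (Changing the center). *Suppose Assumption 2 holds, $D_{\mathsf H}(p,p')\le t$ and $\lambda\in(0,1]$. Then*

*(i)* $\sigma_{p',R+c_0\lambda}(V)\le\sigma_{p,R}(V)+H(\zeta+c_1Mt/\lambda)$;

*(ii)* $\sigma_{p',R}(V)\le\sigma_{p,R}(V)+H(\zeta+c_1\sqrt{\Xi t})$.

*Proof.* We use one construction for all $\lambda\in[0,1]$. Sums run over states, and other operations are coordinatewise.

Let $q$ attain $\sigma_{p,R}(V)$. By superlinearity, $q$ vanishes wherever $p$ does. With $0/0=0$, set
$$w=\min\{q/p,M\},\qquad p^0=\min\{p,(1+\lambda)p'\},\qquad p^1=\min\{p,p'\},\qquad\nu=wp^0\le q.$$
On $\{q/p>M\}$ we have $pf(q/p)\ge qR/\zeta$, so this set has $q$-mass at most $\zeta$. Also $f(w)\le f(q/p)$. Therefore
$$1-\sum\nu\le\zeta+\sum w(p-p^0),\qquad\sum\varphi(\nu,p^0)\le\sum pf(w)\le R.\tag{9}$$

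By Assumption 2, the function $F(y)=1+f(y)/y$ satisfies $yF'(y)\le KF(y)$. Hence $F(cy)\le c^KF(y)$ for $c\ge1$. Since $p^1\le p^0\le(1+\lambda)p^1$, this gives
$$\nu+\varphi(\nu,p^1)\le(1+\lambda)^K\big(\nu+\varphi(\nu,p^0)\big).$$
At coordinates with $\nu=0$, the same inequality follows from $p^1\le p^0$.

Subadditivity gives $\varphi(\nu,p')\le\varphi(\nu,p^1)+f(0)(p'-p^1)$. Moreover,
$$\sum(p'-p^1)=\sum(p-p^1)\le\lambda+\sum(p-p^0).$$
Combining these bounds with $(1+\lambda)^K-1\le2^K\lambda$, we obtain
$$\sum\varphi(\nu,p')\le R+c_0\lambda+f(0)\sum(p-p^0).\tag{10}$$

Complete $\nu$ to a distribution $q'$ by adding mass only where $\nu<p'$, without exceeding $p'$. There is enough room, since $\sum(p'-\nu)_+\ge1-\sum\nu$. The addition does not increase the left side of (10), because $f$ is nonincreasing on $[0,1]$. Also $q'^\top V\le q^\top V+H(1-\sum\nu)$. By (9), (10) and Lemma 1,
$$\sigma_{p',R+c_0\lambda}(V)\le\sigma_{p,R}(V)+H\zeta+H\sum\Big(w+\frac{f(0)}R\Big)(p-p^0).$$

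For (i), use $w\le M$ and
$$p\le(1+\lambda)p'+(1+1/\lambda)(\sqrt p-\sqrt{p'})^2,$$
which gives $\sum(p-p^0)\le2t/\lambda$.

For (ii), take $\lambda=0$. Then $p-p^0\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$. Apply Cauchy–Schwarz together with $\sum pw^2\le\Xi\sum p(1+f(w))\le(1+R)\Xi$. $\square$

**Lemma 3** (From thresholds to Hellinger distance). *Order the states by increasing $V$, and let $p_{\le i}$ be the mass of the first $i$ states. Suppose $t\in(0,1]$ and*
$$\big|\arcsin\sqrt{p_{\le i}}-\arcsin\sqrt{p'_{\le i}}\big|\le t\quad\text{for all }i.$$
*Then there is a distribution $p''$ with $D_{\mathsf H}(p'',p')\le8t^2\log(e/t)$ and $\sigma_{p'',R}(V)\le\sigma_{p,R}(V)$.*

*Proof.* Consider two laws on $[0,\pi/2]$. The first has density $\sin2\theta$. The second has an atom of mass $\sin^2t$ at zero and density $(\sin(2\theta+2t))_+$. Their distribution functions are $\sin^2\theta$ and $\sin^2\min\{\theta+t,\pi/2\}$.

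The densities differ by at most $2t$, and $\sin2\theta\ge\min\{\theta,\pi/2-\theta\}$. Since $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$, the squared Hellinger distance between the laws is at most
$$t^2+2\int_0^1\min\{2t,4t^2/\theta\}\,d\theta\le8t^2\log(e/t).$$

Map $\theta$ to the first $i$ with $p'_{\le i}\ge\sin^2\theta$. The first law maps to $p'$; let $p''$ be the image of the second. Data processing gives the Hellinger bound, and the hypothesis gives $p''_{\le i}\ge p_{\le i}$ for all $i$.

The quantile coupling therefore yields a Markov kernel $\Gamma$ with $p\Gamma=p''$ that never moves to a later state. For $q\in B(p,R)$, we have $q\Gamma\in B(p'',R)$ and $(q\Gamma)^\top V\le q^\top V$. $\square$

**Lemma 4** (Concentration). *Suppose that, apart from fixed parameters, each $\tilde{\mathcal P}_x$ depends only on $N(x)$ and $\hat{\mathsf P}_x$. With probability at least $1-\delta$, both statements below hold.*

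*(i) $\bar N(x)\ge N\mu(x)/8$ for all $x$.*

*(ii) For each $x$ with $N(x)\ge L$, there is $V_x\in[0,H]^S$ with $\|V_x-\tilde V\|_\infty\le H\zeta$ and the following property. For either ordering $(p,p')$ of $\mathsf P_x$ and $\hat{\mathsf P}_x$, some $p''$ satisfies*
$$D_{\mathsf H}(p'',p')\le\Lambda/N(x),\qquad\sigma_{p'',R}(V_x)\le\sigma_{p,R}(V_x).$$

*Proof.* Statement (i) is immediate when $N\mu(x)\le8L$. Otherwise Chernoff's bound gives $N(x)\ge N\mu(x)/2$ except with probability $e^{-L}$.

For (ii), condition on the sampled state-action pairs. For $u\in[0,H]$, let $V^{x,u}\in[0,H]^S$ be the fixed point of Algorithm 1 with the action value of $x$ frozen at $u$. This vector is independent of the next states sampled at $x$. Contraction gives
$$\|V^{x,u}-V^{x,u'}\|_\infty\le\max\big\{|u-u'|,\ \gamma\|V^{x,u}-V^{x,u'}\|_\infty\big\},$$
so $V^{x,u}$ is $1$-Lipschitz in $u$. It equals $\tilde V$ at $u=r(x)+\gamma\tilde\sigma_x(\tilde V)$. We may thus take $V_x=V^{x,u}$ for one of the at most $2/\zeta$ multiples $u$ of $H\zeta$ in $[0,H]$.

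Fix $x$, a grid point $u$, and an initial segment of the states ordered by $V^{x,u}$, with ties broken by index. Let $y$ and $\hat y$ be its true and empirical masses, and put $\theta=|\arcsin\sqrt{\hat y}-\arcsin\sqrt y|$. Jensen's inequality gives
$$\mathrm{KL}(\hat y\,\|\,y)\ge-2\log\cos\theta\ge\theta^2.$$
By Chernoff's bound, $\theta\le\sqrt{L/N(x)}$ except with probability $2e^{-L}$.

The total failure probability is at most $(SA+4S^2A/\zeta)e^{-L}\le\delta$. Lemma 3 with $t=\sqrt{L/N(x)}$ completes the proof. $\square$

**Lemma 5** (Error decomposition). *Suppose $-b(x)\le\tilde\sigma_x(\tilde V)-\sigma_x(\tilde V)\le b_0$ for all $x$, where $b(x),b_0\ge0$. Then, for some $\mathsf Q\in\mathcal P$ and $d=d_{\mathsf Q}^{\pi^*}$,*
$$\mathrm{Gap}\le Hb_0+H\sum_xd(x)b(x).$$
*Under Assumption 1 and Lemma 4(i), we also have $\sum_xd(x)/\bar N(x)\le16SC/N$.*

*Proof.* At $x=(s,\tilde\pi(s))$, we have $\tilde V(s)\le r(x)+\gamma\sigma_x(\tilde V)+b_0$. Iterating gives $\tilde V\le V_{\mathcal P}^{\tilde\pi}+Hb_0$.

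Let $\mathsf Q_x$ attain $\sigma_x(\tilde V)$ for each $x$. At $x=(s,\pi^*(s))$,
$$V_{\mathcal P}^{\pi^*}(s)-\tilde V(s)\le\gamma\mathsf Q_x^\top(V_{\mathcal P}^{\pi^*}-\tilde V)+b(x).$$
Iterating and averaging over $\rho$ gives $V_{\mathcal P}^{\pi^*}(\rho)-\tilde V(\rho)\le H\sum_xd(x)b(x)$. Adding the two bounds proves the first claim.

Since $\pi^*$ is deterministic, $d$ is supported on at most $S$ pairs. Hence
$$\sum_x\frac{d(x)}{\bar N(x)}\le\frac{8C}N\sum_{x:\,d(x)>0}d(x)\Big(S+\frac1{d(x)}\Big)\le\frac{16SC}N.\qquad\square$$
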